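\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Threshold Theorem\\ for Data Sharing between Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm that pools its training data with a rival improves both its own model
and the rival's. Tsoy and Konstantinov showed that, in a standard duopoly, this
exchange pays exactly when the rival's share of the data exceeds a threshold,
and that the threshold rises with fiercer competition and with easier learning
tasks. We give a short, self-contained proof of their theorem. Once data is
measured in units of the firm's own dataset, the decision becomes a comparison
of two integrals of $s^{-\beta-1}$, one on each side of $s=1$, where $\beta$ is
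the exponent of the learning curve. The threshold and all its properties can be
read off this comparison, for quantity and price competition at once and
without any convexity inequality.
\end{abstract}

\section{Introduction}

Firms that rely on machine learning can lower their costs by training on more
data, and the most relevant data often belongs to their competitors. An
exchange of datasets, however, lowers the competitor's costs as well. Whether
it is worthwhile depends both on the market and on the learning problem.

\citet{tk23} made this dependence precise. Their main theorem considers two
firms whose goods have substitutability $\gamma$ and whose excess costs decay
as $n^{-\beta}$ with the number $n$ of training points. It states that a firm
gains from sharing exactly when its competitor holds a large enough fraction of
the data. The required fraction grows with $\gamma$ and with $\beta$, and it is
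larger under price competition than under quantity competition. The original
proof treats the two kinds of competition separately, and it obtains the
dependence on $\beta$ from an implicit equation for the threshold and a
concavity inequality.

\paragraph{Our contributions}
We prove the whole theorem by one monotonicity argument. Let $r$ be the size of
the competitor's dataset divided by the size of the firm's own. We show that
the firm gains from sharing if and only if
\[
  (1-k)\int_1^{1+r} s^{-\beta-1}\,ds \;>\; k\int_r^1 s^{-\beta-1}\,ds,
\]
where $k=\gamma/2$ under quantity competition and $k=\gamma/(2-\gamma^2)$ under
price competition. The only case in doubt is $k>0$ and $r<1$. There,
\emph{each parameter moves the two sides in opposite directions}. A larger $r$
lengthens the left interval and shortens the right one. A larger $k$ moves
weight from left to right. A larger $\beta$ lowers the integrand on the left,
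where $s>1$, and raises it on the right, where $s<1$. These three observations
give the theorem, with strict inequalities and for every $\beta>0$.

\section{Related work}

\paragraph{Data sharing between competitors}
The model and the theorem are due to \citet{tk23}, and theirs is the only
earlier proof of the full statement that we know. The closest later work is
that of \citet{meng24}. For price competition with a general concave learning
curve, their Theorem~1 gives a criterion equivalent to \eqref{e:criterion}
below, and their Theorem~2 gives thresholds in substitutability and in dataset
size. These theorems do not address quantity competition or the dependence on
$\beta$, which is the hardest step of the original proof. Other works study
different models, including training schemes that prevent defection
\citep{werner24}, data generated by deployment \citep{tong26}, and competition
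on prediction quality \citep{colin26}.

\paragraph{Duopoly theory}
The linear duopoly and its equilibria are classical \citep{dixit79,singh84}.
So is the observation that a firm picks a point on its residual demand curve
whether it sets a price or a quantity \citep[e.g.,][]{klemperer86}. We use this
observation to derive both equilibria together, and we claim no novelty for
Lemma~\ref{l:equilibrium}.

\paragraph{Risk aversion and power means}
Comparing two functions by normalizing their derivatives at a reference point,
and then integrating on either side of it, is a device familiar from the work
of \citet{pratt64} on risk aversion. For a power function, this normalization
gives the transform of \citet{box64}. The dependence on $\beta$ can also be seen
as a case of the monotonicity of power means \citep{hlp34}. Our proof invokes
none of these results. What we add is the observation that normalizing at the
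firm's own dataset size makes all parts of the data-sharing theorem evident at
the same time.

\section{Data-sharing problem}
\label{sec:model}

This section recalls the two-firm model of \citet{tk23}. The firms are indexed
by $i\in\{1,2\}$, and $-i$ denotes the competitor of firm $i$.

\subsection{Market model}

\paragraph{Demand}
Fix $\gamma\in(-1,1)$. A representative consumer with budget $B$ buys
quantities $q_1,q_2$ at prices $p_1,p_2$ and spends the remainder on an outside
good, which yields the utility
\[
  q_1+q_2-\tfrac12\bigl(q_1^2+2\gamma q_1q_2+q_2^2\bigr)+(B-p_1q_1-p_2q_2).
\]
This function is strictly concave in $(q_1,q_2)$, so an interior optimum is
characterized by
\begin{equation}
  \label{e:demand}
  p_i=1-q_i-\gamma q_{-i},\qquad i=1,2.
\end{equation}
As in the original model, the firms face these linear demand equations, and the
parameters are restricted so that the market outcome is interior.

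\paragraph{Supply}
Firm $i$ has expected unit cost $c_i$ and expected profit
$\Pi_i=(p_i-c_i)q_i$. The firms simultaneously choose quantities (Cournot
competition) or prices (Bertrand competition). To handle both games together,
we put
\begin{equation}
  \label{e:k}
  \theta=
  \begin{cases}
    1 & \text{(Cournot)},\\
    1-\gamma^2 & \text{(Bertrand)},
  \end{cases}
  \qquad\quad k=\frac{\gamma}{1+\theta}.
\end{equation}
Then $\theta>0$, $|k|<1$, and $k$ has the sign of $\gamma$.

\begin{lemma}
  \label{l:equilibrium}
  Suppose that $1-c_i>k(1-c_{-i})$ for $i=1,2$. Then the game has exactly one
  interior Nash equilibrium, and in it
  \[
    q_i=\frac{1-k-(c_i-kc_{-i})}{(1+\theta)(1-k^2)}>0,
    \qquad \Pi_i=\theta q_i^2.
  \]
\end{lemma}

The hypothesis says that neither firm leaves the market. It is a rearrangement
of the condition that \citet{tk23} impose in each game. The proof is in
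Appendix~\ref{sec:equilibrium-proof}.

\subsection{Data impact model and collaboration scheme}

A firm that trains on $n$ points has expected unit cost
\[
  c(n)=a+bn^{-\beta},\qquad b>0,\quad \beta>0.
\]
A smaller $\beta$ means a harder learning task. The original model also asks
that $\beta\le1$, which we will not need.

Firm $i$ owns $n_i>0$ points, and we write $N=n_1+n_2$. Without sharing, the
costs are $c(n_1)$ and $c(n_2)$, and firm $i$ earns the equilibrium profit
$\Pi_{i,\mathrm{ind}}$. With sharing, both costs are $c(N)$, and each firm
earns $\Pi_{\mathrm{share}}$. Following the original model, we assume that the
hypothesis of Lemma~\ref{l:equilibrium} holds in both situations, as it does
when $a<1$ and $b/(1-a)$ is small.

\section{Data sharing between two firms}

By Lemma~\ref{l:equilibrium}, the profit of firm $i$ is a strictly decreasing
function of $c_i-kc_{-i}$. Sharing changes this number from
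$c(n_i)-kc(n_{-i})$ to $c(N)-kc(N)$. Hence, in both games,
\begin{equation}
  \label{e:criterion}
  \Pi_{\mathrm{share}}>\Pi_{i,\mathrm{ind}}
  \iff c(n_i)-c(N)>k\bigl(c(n_{-i})-c(N)\bigr).
\end{equation}
In words, \emph{a firm gains when its own cost saving exceeds $k$ times the
saving of its competitor}. The theorem follows from this criterion (see
Appendix~\ref{sec:main-proof}).

\begin{theorem}[\citealp{tk23}, Theorem 1]
  \label{t:main}
  If $\gamma\le0$, both firms strictly gain from sharing. If $\gamma>0$, then
  for each $t\in\{\mathrm{Cournot},\mathrm{Bertrand}\}$ there is a threshold
  $x_t(\gamma,\beta)\in(0,\frac12)$ such that, under competition of type $t$,
  \[
    \Pi_{\mathrm{share}}>\Pi_{i,\mathrm{ind}}
    \iff \frac{n_{-i}}{n_1+n_2}>x_t(\gamma,\beta).
  \]
  Moreover,
  \begin{enumerate}
    \item $x_t$ increases strictly with $\gamma$;
    \item $x_{\mathrm{Bertrand}}(\gamma,\beta)>x_{\mathrm{Cournot}}(\gamma,\beta)$;
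    \item $x_t$ increases strictly with $\beta$.
  \end{enumerate}
\end{theorem}

\paragraph{Discussion}
The proof has a direct economic reading. For the larger firm, sharing amounts
to two steps. First, the competitor catches up from $n_{-i}$ to $n_i$ points,
which hurts the firm with weight $k$. Then both advance from $n_i$ to $N$
points, which helps it with weight $1-k$. These steps are the two integrals of
the introduction. Fiercer competition raises $k$, and an easier task makes early
data points more valuable relative to later ones. \emph{Both changes favor the
harmful step over the helpful one.}

This also explains why the proof is shorter. \citet{tk23} measure data in units
of $N$ and clear denominators. In the Cournot case, with $x=n_{-i}/N$, they
arrive at the function
\[
  2x^\beta-\gamma(1-x)^\beta-(2-\gamma)x^\beta(1-x)^\beta,
\]
which is not monotone in $\beta$. They therefore write its root as a fixed
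point, compare the fixed-point equations for $\beta$ and $\beta+\epsilon$, and
reduce the comparison to the concavity of $y\mapsto y^{\beta/(\beta+\epsilon)}$.
The Bertrand case requires a parallel argument. Our function has the same sign
as theirs, but in the relevant range it is monotone term by term, so these
steps disappear.

\section{Partial data sharing}

The same idea shortens a second argument of \citet{tk23}. This section is not
needed for Theorem~\ref{t:main}. Let $0<\gamma<1$ and $n_1\ge n_2$, and put
\[
  r=\frac{n_2}{n_1},\qquad
  \delta=\frac{4+\gamma^2}{4\gamma}>1,\qquad
  h=\delta\bigl(1-(1+r)^{-\beta}\bigr).
\]
Their Theorem~2 approximates the fraction of data that the larger Cournot firm
shares under Nash bargaining by
\begin{equation}
  \label{e:lambda}
  \tilde\lambda=
  \begin{cases}
    (r^{-\beta}-h)^{-1/\beta}-r & \text{if } h\le r^{-\beta}-(1+r)^{-\beta},\\
    1 & \text{otherwise}.
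  \end{cases}
\end{equation}
We take \eqref{e:lambda} as a definition and reprove only its monotonicity (see
Appendix~\ref{sec:partial-proof}).

\begin{proposition}[\citealp{tk23}, part of Theorem 2]
  \label{p:partial}
  The fraction $\tilde\lambda$ is non-increasing in $\gamma$ and in $\beta$.
\end{proposition}

\paragraph{Discussion}
For the dependence on $\beta$, the original proof uses a concavity argument for
the boundary between the two cases of \eqref{e:lambda} and a separate
two-variable inequality within the first case. The integral form covers both at
once.

\section{Conclusion}

We gave a short proof of the threshold theorem of \citet{tk23}. The market
enters a firm's decision through a single weight $k$, and the learning task
enters through an integrand that pivots around the firm's own dataset size as
$\beta$ varies. Every claim of the theorem follows from these two facts.

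\paragraph{Limitations and future work}
We keep the assumptions of the original theorem: two firms, linear demand,
interior equilibria, and a common power-law cost curve. In particular,
Lemma~\ref{l:equilibrium} covers only the duopoly that the theorem concerns,
whereas the original equilibrium lemmas allow any number of firms. It would be
interesting to know whether a similar comparison explains the trends that
\citet{tk23} observe in simulations of coalition formation among many firms.

\clearpage
\appendix

\begin{center}
  {\LARGE Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:equilibrium}}
\label{sec:equilibrium-proof}

Once the competitor's action is fixed, firm $i$ chooses a point on a line
$p_i=A-\theta q_i$. In the Cournot game, this is \eqref{e:demand} with
$A=1-\gamma q_{-i}$. In the Bertrand game, substituting
$q_{-i}=1-p_{-i}-\gamma q_i$ into \eqref{e:demand} gives the line with
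$A=1-\gamma+\gamma p_{-i}$. The profit $(A-\theta q_i-c_i)q_i$ is a concave
parabola in $q_i$, maximal exactly where $p_i-c_i=\theta q_i$. There it equals
$\theta q_i^2$. By \eqref{e:demand}, the interior equilibria are therefore the
positive solutions of
\[
  (1+\theta)(q_i+kq_{-i})=1-c_i,\qquad i=1,2.
\]
Since $|k|<1$, this system has exactly one solution. Subtracting $k$ times the
equation for $-i$ from the equation for $i$ gives the stated $q_i$, which is
positive by hypothesis. \qed

\subsection{Proof of Theorem~\ref{t:main}}
\label{sec:main-proof}

Both cost savings in \eqref{e:criterion} are positive, so the criterion holds
whenever $k\le0$, that is, whenever $\gamma\le0$.

Now let $\gamma>0$, so that $0<k<1$, and put $r=n_{-i}/n_i$. The two savings are
the values at $u=1$ and $u=r$ of
\[
  c(un_i)-c(N)=b\beta n_i^{-\beta}\int_u^{1+r}s^{-\beta-1}\,ds.
\]
Cancelling the factor $b\beta n_i^{-\beta}$ and splitting the competitor's
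integral at $s=1$ turns \eqref{e:criterion} into
\[
  F(r,k,\beta):=(1-k)\int_1^{1+r}s^{-\beta-1}\,ds
  \;-\;k\int_r^1 s^{-\beta-1}\,ds\;>\;0,
\]
where, as usual, $\int_r^1=-\int_1^r$ for $r>1$.

As a function of $r>0$, $F$ is continuous and strictly increasing, tends to
$-\infty$ as $r\to0$, and is positive at $r=1$. So it has a unique zero
$r^*=r^*(k,\beta)\in(0,1)$, and firm $i$ gains exactly when $r>r^*$. Since
$n_{-i}/N=r/(1+r)$ increases strictly with $r$, the threshold is
$x_t=r^*/(1+r^*)\in(0,\frac12)$.

For $r<1$, both integrals are positive, so raising $k$ strictly lowers $F$.
Raising $\beta$ does too, because it decreases the first integrand, where
$s>1$, and increases the second, where $s<1$. Either change makes $F$ negative
at its old zero, and so strictly increases $r^*$ and $x_t$. For $\beta$, this is
property~3. Properties~1 and~2 follow because the Cournot weight $k=\gamma/2$
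and the Bertrand weight $k=\gamma/(2-\gamma^2)$ both increase strictly with
$\gamma\in(0,1)$, and the second is larger than the first. \qed

\subsection{Proof of Proposition~\ref{p:partial}}
\label{sec:partial-proof}

By \eqref{e:lambda}, $\tilde\lambda$ is the largest $\lambda\in[0,1]$ with
$r^{-\beta}-(r+\lambda)^{-\beta}\le h$. After division by $\beta$, this
condition reads
\[
  \int_0^\infty w(s)\,s^{-\beta-1}\,ds\ge0,
  \qquad w=\delta\,\mathbf{1}_{[1,\,1+r]}-\mathbf{1}_{[r,\,r+\lambda]}.
\]
We have $w\le0$ on $(0,1)$. Since $\delta>1$ and $r+\lambda\le1+r$, we also have
$w\ge0$ on $(1,\infty)$. Hence the integrand is non-increasing in $\beta$ at
every $s$. It is also non-increasing in $\gamma$, because
$\delta=1/\gamma+\gamma/4$ decreases on $(0,1)$. Raising either parameter can
therefore only shrink the set of admissible $\lambda$, and so cannot increase
its maximum. \qed

\end{document}
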